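# Homogeneity Tests of Covariance for High-Dimensional Functional Data with Few Subjects and Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the covariance matrix of $p$ variables stays constant over $T$ repeated measurements on $n$ subjects. Santo and Zhong (2020) give a Gaussian approximation for a maximum of U-statistics when $n$, $p$ and $T$ all diverge, under spectral conditions and square-summable temporal correlations. We prove a nonasymptotic approximation that is uniform over all $n\ge4$, all $p\ge1$ and all covariance matrices. It assumes only that the temporal correlations are summable to some power $r<4$. A version of degree $d$ allows $r<4d$, so a bounded number of subjects suffices for any polynomial rate of decay. The threshold $4d$ is sharp, and so is the form of the error rate for the untrimmed maximum. We show that the existing variance estimator is inconsistent when $T/n^2\to\infty$, and we replace it by a sign-flip calibration with asymptotically exact size. For $d=1$, five subjects suffice at the 5% level. The detection rate approaches the minimax rate as $r\uparrow4d$.

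*Keywords:* Change points; Covariance matrix; Long memory; Randomization test; Wiener chaos.

## 1. Introduction

In a task-based fMRI study, a few participants are scanned many times, and changes in the covariance between brain regions are read as boundaries between perceived events. The data of Chen et al. (2017), for instance, contain 17 subjects and 1,976 scans. For such a design the natural limit lets the number of scans grow while the number of subjects stays fixed.

Let $Y_{it}\in\mathbb R^p$ be the measurement on subject $i$ at time $t$, with covariance matrix $\Sigma_t$. We test

$$H_0:\Sigma_1=\dots=\Sigma_T=\Sigma\qquad\text{versus}\qquad H_1:\Sigma_\tau\ne\Sigma_{\tau+1}\text{ for some }\tau<T.\tag{1}$$

Li and Chen (2012) treated two independent samples, and Zhong et al. (2019) a fixed number of dependent time points. The closest work is Santo and Zhong (2020), abbreviated SZ; we follow the numbering of their arXiv version. Their Theorem 2 approximates the maximum of $T-1$ standardized U-statistics by a Gaussian maximum. It requires $n,p,T\to\infty$, two trace conditions (C1 and C3), and a short-memory condition (C4).

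More recent results cover maxima of general degenerate U-statistics. Imai and Koike (2025) give Gaussian approximations, and Cai and Hu (2026) give Gaussian chaos approximations and a bootstrap. Their error bounds vanish only as $n\to\infty$, and a Gaussian limit further requires a diverging effective rank. Zhai et al. (2026) study simultaneous inference for the covariance matrix of a long-memory series, which is a different problem from (1).

On the theoretical side, we remove C1, C3 and the requirements $n\to\infty$ and $p\to\infty$, and we weaken C4 as far as a summability exponent allows. Gaussian behavior then comes from averaging over time alone. Under $H_0$ the statistic of SZ lies exactly in the fourth Wiener chaos, and its contractions can be bounded without reference to $n$, $p$ or the spectrum of $\Sigma$. Multiplying $d$ kernels formed from different subjects raises the order of the chaos to $4d$, which accommodates longer memory. On the practical side, we give a test that needs no variance estimate and no bandwidth.

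Several ingredients are borrowed. The link between chaos order and summability is due to Breuer and Major (1983) and Dobrushin and Major (1979). Our Gaussian comparison is a blockwise form of that in Koike (2019). Discarding the end points of a standardized maximum goes back to Darling and Erdős (1956). Randomization under approximate symmetry with few units is due to Canay et al. (2017), and Wang and Xu (2022) use sign flips for high-dimensional means. Our sampling of signs follows Hemerik and Goeman (2018).

Section 2 states the model. Section 3 gives the null approximation and its sharpness. Section 4 constructs critical values, and Section 5 studies power. The proofs are in the Appendix.

## 2. Data model and basic setting

As in SZ, we assume

$$Y_{it}=\mu_t+\Gamma_tZ_i\qquad(i=1,\dots,n;\ t=1,\dots,T),\tag{2}$$

where the $Z_i$ are independent standard normal vectors and $\mu_t$, $\Gamma_t$ are unknown. Put $C_{sh}=\Gamma_s\Gamma_h^{\mathrm T}$, so that $C_{ss}=\Sigma_s$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of matrices and tensors, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Let

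$$\nu=\max_s\|\Sigma_s\|>0,\qquad \rho_{sh}=\|C_{sh}\|/\nu\le1,\qquad \Lambda_r=\max_s\sum_{h=1}^T\rho_{sh}^r .$$

Our only condition on model (2) is the following.

**Condition C($r$).** $\Lambda_r\le\Lambda$.

The condition weakens as $r$ increases. It requires neither stationarity nor that correlations decrease with the lag. Under $H_0$, Condition C4 of SZ implies C(2). If $\rho_{sh}\asymp|s-h|^{-\beta}$, then C4 requires $\beta>1/2$, whereas C($r$) holds whenever $r>1/\beta$.

Throughout, $T\ge16$, $d\ge1$ is an integer and $q=4d$. We write $P_n^k=n!/(n-k)!$, $w(t)=t(T-t)$ and $\omega_t=\{w(t)/T\}^{1/2}$. For an integer $1\le u\le T/2$, let $\mathcal T_u=\{u,\dots,T-u\}$, so that $u=1$ means no trimming. For a random vector $F$, we denote by $F^\circ$ a centered Gaussian vector with the same covariance.

## 3. Homogeneity tests of covariance matrices

For sequences of matrices $A^k=(A^k_s)_{s\le T}$, define

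$$\mathcal B_t(A^1,\dots,A^{2d})=\frac1{w(t)}\sum_{s\le t<h}\ \prod_{k=1}^d\big\langle A_s^{2k-1}-A_h^{2k-1},\,A_s^{2k}-A_h^{2k}\big\rangle .$$

We measure departure from $H_0$ by

$$D_t=\frac1{w(t)}\sum_{s\le t<h}\|\Sigma_s-\Sigma_h\|^{2d}.$$

Let $V^{ij}_s=(Y_{is}-Y_{js})(Y_{is}-Y_{js})^{\mathrm T}/2$. For $n\ge q$, an unbiased estimator of $D_t$ is

$$\hat D_t=\frac1{P_n^q}\sum_{i_1,\dots,i_q\text{ distinct}}\mathcal B_t(V^{i_1i_2},\dots,V^{i_{q-1}i_q}).\tag{3}$$

When $d=1$, this is exactly the statistic $\hat D_{nt}$ in equation (6) of SZ. Let $F_t=\hat D_t/\operatorname{var}^{1/2}(\hat D_t)$, with $F_t=0$ if the variance vanishes, and put

$$\mathcal K_u=\sup_x\Big|\operatorname{pr}\Big(\max_{t\in\mathcal T_u}F_t\le x\Big)-\operatorname{pr}\Big(\max_{t\in\mathcal T_u}F_t^\circ\le x\Big)\Big|.$$

For $r<q$, define

$$\gamma=\frac q{\max(r,q-1)}-1>0,\qquad \Delta_u=\Lambda^3(\log T)^{2q+2}u^{-\gamma}.$$

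**Theorem 1.** *Assume $H_0$ and C($r$) with $r<4d$. For all $n\ge4d$, all $p\ge1$ and all $\Sigma$:*

*(a) $\mathcal K_u\le C\Delta_u^{1/6}$, where $C$ depends only on $d$.*

*(b) $\mathcal K_1\le C\exp\{-c(\log\log T)^{1/(4d)}\}$, where $c,C>0$ depend only on $d$, $r$ and $\Lambda$.*

With $d=1$, part (b) gives the approximation in Theorem 2 of SZ for the exactly standardized statistic. It does so for fixed or diverging $n$ and $p$, without C1 or C3, and for $\beta>1/4$ in place of $\beta>1/2$. Any $\beta>0$ is covered by taking $d>1/(4\beta)$. Part (a) gives a polynomial rate when $u$ is a power of $T$, and it allows $\Lambda$ to grow.

The next theorem shows that neither the range of $r$ nor the form of the rate in (b) can be improved.

**Theorem 2.** *Fix $d\ge1$, $n\ge4d$ and $p\ge1$, and let $T\to\infty$.*

*(a) There are null models with $\Sigma=I_p$ and $\Lambda_{4d}\le2$ for which $\mathcal K_1\to1$.*

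*(b) If the $Y_{it}$ are independent $N(0,I_p)$, then $\mathcal K_1\ge\exp\{-C(\log\log T)^{1/(4d)}\}$ for all large $T$, where $C$ depends on $d$, $n$ and $p$.*

By a diagonal argument, part (a) remains true when $n$ and $p$ diverge slowly enough.

SZ studentize $\hat D_t$ by an estimator $\hat\sigma^2_{nt,0}$, recalled in Section A.5, which is built from squares of unbiased trace estimators. The bias from squaring accumulates over order $T^4$ terms.

**Proposition 1.** *Let $d=1$, $n\ge4$ and $t=\lfloor T/2\rfloor$, and let the $Y_{it}$ be independent $N(0,I_p)$. For absolute constants $c,C>0$,*

$$E(\hat\sigma^2_{nt,0})/\operatorname{var}(\hat D_t)\ge cT/n^2-C.$$

*If $T/n^2\to\infty$, then $\hat D_t/|\hat\sigma_{nt,0}^2|^{1/2}\to0$ in probability.*

The nondegenerate limit stated in Corollary 1 of SZ therefore needs a restriction on $T/n^2$. A different calibration is required when subjects are few.

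## 4. Computation of critical values

Let $n\ge2d+2$ and $m=n-1$. Fix an $m\times n$ matrix $O$ with orthonormal rows that each sum to zero, and put $X_{is}=\sum_jO_{ij}Y_{js}$. The $X_i$ are independent, centered and Gaussian, with the same covariances $C_{sh}$.

There are $N=\binom m{2d}\ge3$ sets $J\subset\{1,\dots,m\}$ of size $2d$. For each of them, let $H_t(J)$ be the average of

$$\mathcal B_t(X_{i_1}X_{i_1}^{\mathrm T},\dots,X_{i_{2d}}X_{i_{2d}}^{\mathrm T})$$

over the orderings $(i_1,\dots,i_{2d})$ of $J$. Each $H_t(J)$ is unbiased for $D_t$.

Fix one set $J_0$, and let $\mathcal G$ be the group of sign vectors $\epsilon=(\epsilon_J)\in\{-1,1\}^N$ with $\epsilon_{J_0}=1$. Define

$$Q_t(\epsilon)=\frac{\omega_t}N\sum_J\epsilon_JH_t(J),\qquad M(\epsilon)=\max_{t\in\mathcal T_u}Q_t(\epsilon).$$

Let $\epsilon^0$ be the vector of ones. For $1\le B<2^{N-1}$, draw $\epsilon^1,\dots,\epsilon^B$ without replacement from $\mathcal G\setminus\{\epsilon^0\}$, independently of the data. Put

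$$R=\#\{b\ge1:M(\epsilon^b)\ge M(\epsilon^0)\},\qquad \hat p=\frac{1+R}{B+1}.$$

We reject $H_0$ when $\hat p\le\alpha$.

**Theorem 3.** *Assume $H_0$ and C($r$) with $r<4d$. For all $n\ge2d+2$, $p\ge1$, $\Sigma$, $B$ and $\alpha\in(0,1)$,*

$$\Big|\operatorname{pr}(\hat p\le\alpha)-\frac{\lfloor\alpha(B+1)\rfloor}{B+1}\Big|\le C\Delta_u^{1/14},$$

*where $C$ depends only on $d$. For $u=1$, the left side is also at most $C\exp\{-c(\log\log T)^{1/(4d)}\}$, where $c,C>0$ depend only on $d$, $r$ and $\Lambda$.*

If $n\ge2d+3$, then $|\mathcal G|\ge32$, and $B=19$ gives asymptotic size exactly 0.05. Five subjects thus suffice when $r<4$, and seven suffice when $r<8$.

For $d=1$, all the $H_t(J)$ can be obtained by cumulative summation of the arrays $(X_{is}^{\mathrm T}X_{jh})^2$. The whole test then costs $O(pn^2T^2+Bn^2T)$ operations. SZ need $O(pn^2T^4)$ operations, or $O(pn^2T^3)$ with interpolation.

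## 5. Power of change point detection

Let $\mathcal S=\max_{t\in\mathcal T_u}\omega_tD_t/\nu^{2d}$.

**Theorem 4.** *(a) Fix $d$, $\Lambda$ and $\alpha$. Consider any sequence of models with $n\ge2d+2$, $\Lambda_{4d}\le\Lambda$ and $\alpha(B+1)\ge1$. If $n^d\mathcal S/(\log T)^{2d}\to\infty$, then $\operatorname{pr}(\hat p\le\alpha)\to1$.*

*(b) Let $r>0$, $n\ge4$, $p\ge1$, $\tau\le T/2$ and $0<b\le1$. There exist a null model and a model with a single change at $\tau$, both with $\Lambda_r\le2$, such that the second has*

$$\|\Sigma_\tau-\Sigma_{\tau+1}\|^2/\nu^2=b^2/(n\tau^{2/r})$$

*and the two laws are within total variation distance $b/2$.*

For a single change at $u\le\tau\le T/2$, part (a) gives consistency when

$$\|\Sigma_\tau-\Sigma_{\tau+1}\|^2/\nu^2\gg(\log T)^2/(n\tau^{1/(2d)}).$$

This exceeds the lower bound in (b) by the factor $(\log T)^2\tau^{2/r-1/(2d)}$, and the exponent of $\tau$ tends to zero as $r\uparrow4d$. In the worst case over $\Sigma$, the loss of power from a larger $d$ is therefore essentially the price of the longer memory that it permits.

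We do not claim optimal power when $r$ is well below $4d$. Choosing $d$ requires an upper bound on $r$. All our results use the Gaussian model (2), and we have not evaluated their constants numerically.

## Appendix: Proofs

By invariance we take $\mu_t=0$ and, except in Section A.5, $\nu=1$. When C($r$) is assumed with $r<q$, we may take $r\ge q-1$. Then $\gamma=q/r-1\le1/3$. The constants $c,C$ may change from line to line.

### A.1 Standard results

Index the coordinates of $(Z_1,\dots,Z_n)$ by pairs (subject, factor). For a tensor $f$ with $q$ such slots, let $\mathcal W(f)$ be the Wick polynomial with coefficients $f$, an element of the $q$th Wiener chaos.

For a nonempty proper subset $A$ of the slots, let $f_A$ be $f$ arranged as a matrix with rows indexed by the slots in $A$. Put

$$\mathcal N(f)=\max_A\big[\operatorname{tr}\{(f_Af_A^{\mathrm T})^2\}\big]^{1/4}.$$

This is a norm, it is invariant under permutations of the slots, and $\mathcal N(f)\le\|f\|$. We use the following facts.

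**(S1)** A polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\|X\|_a\le(a-1)^{k/2}\|X\|_2$ for $a\ge2$ (Janson, 1997, Theorem 5.10). Hence $\operatorname{pr}(|X|>x\|X\|_2)\le C\exp(-cx^{2/k})$. For at most $T^2$ such variables, $E\max|X|\le C(\log T)^{k/2}\max\|X\|_2$.

**(S2)** Let $\pi$ range over the permutations of the slots, and let $\psi$ be smooth with polynomially bounded derivatives. Then

$$E\{\mathcal W(f)\mathcal W(g)\}=\sum_\pi\langle f,\pi g\rangle,\qquad E\{\mathcal W(f)\psi\}=q^{-1}E\langle\nabla\mathcal W(f),\nabla\psi\rangle.$$

The variance of $\langle\nabla\mathcal W(f),\nabla\mathcal W(g)\rangle$ is at most a constant times the sum of the squared norms of the contractions of orders $1,\dots,q-1$ of the symmetrized kernels (Nourdin and Peccati, 2012, Chapter 2 and Section 6.2). Each contraction is a product of two matrices of the above form. This variance is therefore at most $C\mathcal N(f)^2\mathcal N(g)^2$.

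**(S3)** For a Gaussian vector with at most $T$ coordinates, any mean, and variances at least $\sigma^2$, the maximum lies in a given interval of length $\delta$ with probability at most $C\delta(\log T)^{1/2}/\sigma$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).

**(S4)** Suppose $k\ge2$ centered jointly Gaussian variables have variances at most $C$ and pairwise $L^2$ distances at least $c$. Then their maximum exceeds $c'(\log k)^{1/2}$ with probability at least $1-k^{-c'}$, where $c'>0$ depends only on $c$ and $C$. This combines Sudakov's bound with Gaussian concentration (Ledoux and Talagrand, 1991, Chapter 3).

**(S5)** A nonzero polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\operatorname{pr}(|X|\le\eta\|X\|_2)\le Ck\eta^{1/k}$ (Carbery and Wright, 2001).

### A.2 Chaos representation

Call a nonzero array $K=(K_{i_1\dots i_q})$ *admissible* if it has two properties:

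- It vanishes unless the sets $\{i_1,i_2\},\dots,\{i_{q-1},i_q\}$ are disjoint.
- The sign of a nonzero entry depends only on the set $\{i_1,\dots,i_q\}$.

For such a $K$, we have $0\le\langle K,\pi K\rangle\le\|K\|^2$ for every $\pi$. Define

$$G_t=\frac{\omega_t}{\|K\|}\sum_{i_1,\dots,i_q}K_{i_1\dots i_q}\,\mathcal B_t(Y_{i_1}Y_{i_2}^{\mathrm T},\dots,Y_{i_{q-1}}Y_{i_q}^{\mathrm T}).$$

By symmetry, $V^{ij}$ may be replaced in (3) by $Y_iY_i^{\mathrm T}-Y_iY_j^{\mathrm T}$. Expanding gives $\omega_t\hat D_t=\|K\|G_t$ for an admissible $K$. Its entries on tuples with disjoint pairs are $(-1)^j/P_n^j$, where $j$ is the number of distinct indices.

Likewise $Q_t(\epsilon)=\|K^\epsilon\|G_t$, with $X$ in place of $Y$. The nonzero entries of $K^\epsilon$ are $\epsilon_J/P_m^{2d}$ at $(i_1,i_1,\dots,i_{2d},i_{2d})$, where $J=\{i_1,\dots,i_{2d}\}$. This array is admissible, and its norm does not depend on $\epsilon$.

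Now assume $H_0$. The form $\mathcal B_t$ ignores constant sequences, so its $l$th argument can be replaced by

$$A^l_s=Y_{i_{2l-1}s}Y_{i_{2l}s}^{\mathrm T}-1(i_{2l-1}=i_{2l})\Sigma .$$

These are Wick polynomials of degree two in disjoint sets of subjects, so their products are Wick polynomials. For a vector of times $x=(x_1,\dots,x_{2d})$, it follows that

$$\xi_x:=\frac1{\|K\|}\sum K_{i_1\dots i_q}\prod_{k=1}^d\langle A^{2k-1}_{x_{2k-1}},A^{2k}_{x_{2k}}\rangle=\mathcal W(K\otimes g_x/\|K\|).$$

Here $g_x$ is the tensor product of $2d$ matrices. For each $k$, the matrix $\Gamma_{x_{2k-1}}^{\mathrm T}\Gamma_{x_{2k}}$ occupies slots $(4k-3,4k-1)$, and a second copy occupies slots $(4k-2,4k)$.

Write $\xi_s$ and $g_s$ when $x=(s,\dots,s)$. Put $S_t=\sum_{s\le t}\xi_s$ and $S'_t=\sum_{s>T-t}\xi_s$. Expanding the product in $\mathcal B_t$ gives

$$G_t=\Big(1-\frac tT\Big)^{1/2}\frac{S_t}{t^{1/2}}+\Big(\frac tT\Big)^{1/2}\frac{S'_{T-t}}{(T-t)^{1/2}}+\chi_t.\tag{4}$$

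The term $\chi_t$ collects the nonconstant patterns $x\in\{s,h\}^{2d}$. Let $f_t$ and $e_t$ be the resulting kernels of $G_t$ and $\chi_t$.

**Lemma 1.** *Under $H_0$, for every admissible $K$:*

*(i) $\rho_{sh}^q\le\operatorname{cov}(\xi_s,\xi_h)\le q!\,\rho_{sh}^q$.*

*(ii) $\|\chi_t\|_2^2\le q!\|e_t\|^2\le CT^{-1}\max_{1\le a<2d}\Lambda_{2a}\Lambda_{q-2a}$.*

*(iii) Under C($r$) with $r<q$, $\|e_t\|^2\le C\Lambda^3T^{-\gamma}$. If also $\Delta_u\le c$, then $\|G_t\|_2\ge1/2$ for all $t$, and $\mathcal N(f_t)^4\le C\Lambda^3u^{-\gamma}$ for $t\in\mathcal T_u$.*

*The constants depend only on $d$.*

*Proof.* (i) Let $\Omega_s=\Gamma_s^{\mathrm T}\Gamma_s$. By (S2),

$$\operatorname{cov}(\xi_s,\xi_h)=\|K\|^{-2}\sum_\pi\langle K,\pi K\rangle\langle g_s,\pi g_h\rangle.$$

Each $\langle g_s,\pi g_h\rangle$ is a product of traces $\operatorname{tr}\{(\Omega_s\Omega_h)^j\}$ whose exponents $j$ sum to $2d$. The eigenvalues of $\Omega_s\Omega_h$ are nonnegative and sum to $\rho_{sh}^2$. Every term of the covariance thus lies in $[0,\rho_{sh}^q]$, and the identity permutation contributes $\rho_{sh}^q$.

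(ii) We have

$$|\langle\Gamma_s^{\mathrm T}\Gamma_h,\Gamma_{s'}^{\mathrm T}\Gamma_{h'}\rangle|=|\operatorname{tr}(C_{ss'}C_{h'h})|\le\rho_{ss'}\rho_{hh'},$$

and hence $\langle g_x,g_{x'}\rangle\le\prod_l\rho^2_{x_lx'_l}$. A pattern with $a$ entries equal to $s$ therefore contributes a kernel of squared norm at most

$$\frac{\omega_t^2}{w(t)^2}\sum_{s,s'\le t}\rho_{ss'}^{2a}\sum_{h,h'>t}\rho_{hh'}^{q-2a}\le\frac{\Lambda_{2a}\Lambda_{q-2a}}T.$$

There are fewer than $2^{2d}$ patterns.

(iii) For an interval $\mathcal I$ and $\ell\le r$, Hölder's inequality gives

$$\sum_{h\in\mathcal I}\rho_{sh}^\ell\le\Lambda^{\ell/r}|\mathcal I|^{1-\ell/r}.\tag{5}$$

Together with (ii), this gives $\|e_t\|^2\le C\Lambda^{q/r}T^{-\gamma}$. By (i), the sum of the first two terms of (4) has variance at least one. Hence $\|G_t\|_2\ge1/2$ when $\Delta_u$ is small.

Next let $f=K\otimes\sum_{s\in\mathcal I}g_s/\|K\|$, and let $A$ contain $\ell$ slots, $1\le\ell<q$. Since $\operatorname{tr}\{(K_AK_A^{\mathrm T})^2\}\le\|K\|^4$,

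$$\operatorname{tr}\{(f_Af_A^{\mathrm T})^2\}\le\sum_{s_1,\dots,s_4\in\mathcal I}\operatorname{tr}(g_{s_1,A}\,g_{s_2,A}^{\mathrm T}\,g_{s_3,A}\,g_{s_4,A}^{\mathrm T}).$$

The trace on the right factorizes over the $2d$ copies of $\Omega_s$ in $g_s$. Abbreviate $\rho_{s_1s_2}$ to $\rho_{12}$, and so on. There are three cases:

- A copy with both slots in $A$ contributes $\rho_{23}^2\rho_{41}^2$.
- A copy with neither slot in $A$ contributes $\rho_{12}^2\rho_{34}^2$.
- A copy with one slot in $A$ contributes $\operatorname{tr}(C_{s_1s_2}C_{s_2s_3}C_{s_3s_4}C_{s_4s_1})$, whose modulus is at most $\rho_{12}\rho_{23}\rho_{34}\rho_{41}$.

The summand is thus at most $(\rho_{12}\rho_{34})^{q-\ell}(\rho_{23}\rho_{41})^\ell$. By Hölder's inequality, $\sum_{s_1}\rho_{12}^{q-\ell}\rho_{41}^\ell\le\Lambda_q\le\Lambda$. Summing over $s_2$ and $s_4$ by (5), and then over $s_3$, gives

$$\mathcal N(f)^4\le\Lambda^{1+q/r}|\mathcal I|^{3-q/r}\le\Lambda^3|\mathcal I|^{2-\gamma}.$$

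Apply this to the two sums in (4), and use $\mathcal N(e_t)^4\le\|e_t\|^4\le\|e_t\|^2$, which holds when $\Delta_u$ is small. ∎

### A.3 Proof of Theorem 1

**Lemma 2.** *Let $F=(F_{bt})$ consist of finitely many blocks $b$, each with at most $T$ coordinates. Suppose $F_{bt}=\mathcal W(f_{bt})$ with $\mathcal N(f_{bt})\le\kappa$. Let $g$ be twice continuously differentiable with bounded derivatives, and put*

$$L(g)=\sum_{b,b'}\sup_y\sum_{t,t'}|\partial_{bt}\partial_{b't'}g(y)|.$$

*Then $|Eg(F)-Eg(F^\circ)|\le CL(g)(\log T)^{q-1}\kappa^2$, where $C$ depends only on $d$.*

*Proof.* Take $F^\circ$ independent of $F$, and let $F^v=v^{1/2}F+(1-v)^{1/2}F^\circ$. By (S2) and Gaussian integration by parts,

$$\frac{d}{dv}Eg(F^v)=\frac12\sum_{a,a'}E\Big[\partial_a\partial_{a'}g(F^v)\big\{q^{-1}\langle\nabla F_a,\nabla F_{a'}\rangle-E(F_aF_{a'})\big\}\Big],$$

where $a$ and $a'$ range over the pairs $(b,t)$. The term in braces is a centered polynomial of degree at most $2q-2$, and by (S2) its $L^2$ norm is at most $C\kappa^2$. Apply (S1) to its maximum within each pair of blocks, and integrate over $v$. ∎

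Fix a smooth nondecreasing function $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\delta>0$, put $\lambda=(\log T)/\delta$ and $m_\delta(y)=\lambda^{-1}\log\sum_te^{\lambda y_t}$. Then

$$0\le m_\delta(y)-\max_ty_t\le\delta,\qquad\sum_t|\partial_tm_\delta|=1,\qquad\sum_{t,t'}|\partial_t\partial_{t'}m_\delta|\le2\lambda.\tag{6}$$

*Proof of part (a).* We may assume $\Delta_u\le c$, since otherwise the bound is trivial. For any admissible $K$, let $\tilde G_t$ denote either $G_t$ or $G_t/\|G_t\|_2$. We prove the bound for $\tilde G$, which includes $F$.

The function $g(y)=\varphi[\{m_\delta(y)-x\}/\delta]$ lies between the indicators of $\{\max y_t>x+\delta\}$ and $\{\max y_t>x-\delta\}$. By (6), $L(g)\le C\delta^{-2}\log T$. Lemma 1(iii), Lemma 2 and (S3) bound the Kolmogorov distance between the maxima of $\tilde G$ and $\tilde G^\circ$ over $\mathcal T_u$ by

$$C\big\{\delta(\log T)^{1/2}+\Delta_u^{1/2}/(\delta^2\log T)\big\}.$$

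Take $\delta=\Delta_u^{1/6}(\log T)^{-1/2}$. ∎

In the rest of this section, constants may depend on $d$, $r$ and $\Lambda$.

**Lemma 3.** *Assume $H_0$ and $\Lambda_q\le\Lambda$. For $1\le v\le T$ and $x>0$,*

$$\operatorname{pr}\Big(\max_{t\le v}|S_t|/t^{1/2}>x\Big)\le C\log(2v)\exp(-cx^{2/q}).$$

*The same holds for $S'$. For the Gaussian counterparts it holds with $x^2$ in place of $x^{2/q}$.*

*Proof.* Set $\xi_s=0$ for $s>T$. By Lemma 1(i) and (S1), $\|S_b-S_a\|_k\le Ck^{q/2}(b-a)^{1/2}$. Each interval $[1,t]$ with $t\le2^j$ is a union of dyadic intervals, at most one of each length. For $k\ge4$, therefore,

$$\Big\|\max_{t\le2^j}|S_t|\Big\|_k\le Ck^{q/2}\sum_{l=0}^j2^{(j-l)/k}2^{l/2}\le Ck^{q/2}2^{j/2}.$$

Apply Markov's inequality, optimize over $k$, and sum over $j\le\log_2(2v)$. In the Gaussian case $k^{q/2}$ is replaced by $k^{1/2}$. ∎

Let $u_T=\lceil(\log T)^{(2q+8)/\gamma}\rceil$, so that $\Delta_{u_T}\le C(\log T)^{-6}$.

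**Lemma 4.** *Assume $H_0$ and C($r$) with $r<q$, and let $K$ be admissible. For $T\ge C$,*

$$\operatorname{pr}\Big(\max_{t\in\mathcal T_1}\tilde G_t\ne\max_{t\in\mathcal T_{u_T}}\tilde G_t\Big)\le C\exp\{-c(\log\log T)^{1/q}\}.$$

*The same holds for $\tilde G^\circ$.*

*Proof.* By (4) and Lemma 1, we have $1/2\le\|G_t\|_2\le C$ and

$$\|G_t-S_t/t^{1/2}\|_2\le CT^{-\gamma/2}\qquad(t\le T^{1/2}).\tag{7}$$

For $a<b$, Lemma 1(i) gives $\operatorname{corr}(S_a,S_b)\le q!\Lambda(a/b)^{1/2}$. Choose a geometric sequence of times in $[T^{1/4},T^{1/2}]$ whose ratio is a large constant. It has at least $c\log T$ members, all in $\mathcal T_{u_T}$. By (7), the corresponding $\tilde G_t$ have pairwise correlations at most $1/2$.

Hence (S4) applies. With $x=c(\log\log T)^{1/2}$,

$$\operatorname{pr}\Big(\max_{t\in\mathcal T_{u_T}}\tilde G^\circ_t\le x\Big)\le(\log T)^{-c}.$$

By the proof of part (a), the same holds for $\tilde G$ with an additional term $C/\log T$.

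On the other hand, (7), (S1) and Lemma 3 give

$$\operatorname{pr}\Big(\max_{t<u_T}\tilde G_t>x\Big)\le C\log(2u_T)\exp(-cx^{2/q})+CT\exp(-cT^{\gamma/q}).$$

Since $\log u_T\le C\log\log T$, the right side is at most $C\exp\{-c(\log\log T)^{1/q}\}$. The range $t>T-u_T$ is symmetric, and the same bounds hold for $\tilde G^\circ$. ∎

*Proof of part (b).* Combine Lemma 4 with part (a) at $u=u_T$. Bounded values of $T$ are absorbed into $C$. ∎

### A.4 Proof of Theorem 2

Constants here may depend on $d$, $n$ and $p$. We start with a lower tail bound.

Let $\zeta$ have the law of $\xi_1$ when $\Sigma=I_p$. It is a polynomial in $np$ standard normal variables. Its homogeneous part of degree $q$ is a positive multiple of an average of products of terms $\langle V^{ij},V^{kl}\rangle\ge0$, and so it is positive at some point $y$. For large $k$, we have $\zeta\ge ck^{q/2}$ on the unit ball centered at $k^{1/2}y$. That ball has probability at least $e^{-Ck}$. Hence $\|\zeta_+\|_k\ge ck^{q/2}$.

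Now let $\eta$ be a Gaussian polynomial of degree $q$ with $\|\eta\|_2\le C$. Suppose some conditional expectation of $\eta$ has the law of $a\zeta$, with $a\ge c$. Jensen's inequality gives $\|\eta_+\|_k\ge ck^{q/2}$, and (S1) gives $\|\eta\|_{2k}\le Ck^{q/2}$. The Paley–Zygmund inequality for $\eta_+^k$ then yields

$$\operatorname{pr}(\eta>x)\ge\exp(-Cx^{2/q})\qquad(x\ge C).\tag{8}$$

Both models below have $\Lambda_q\le2$ and $\max_t\|\chi_t\|_2\le CT^{-1/4}$. By (4), Lemma 1(i) and Lemma 3, there is thus a constant $C_1$ such that, for large $T$,

$$\operatorname{pr}\Big\{\max_tF_t^\circ>C_1(\log\log T)^{1/2}\Big\}\le1/\log T.\tag{9}$$

*Part (b).* Under temporal independence, the conditional expectation of $G_1$ given the data at time 1 is $(1-1/T)^{1/2}\xi_1$. So (8) applies to $F_1$. Take $x=C_1(\log\log T)^{1/2}$ and subtract (9).

*Part (a).* Let $\mathcal I_k=(2^{k-1},2^k]$ and $\theta_k=2^{-k/q}$ for $1\le k\le k_T=\lfloor(\log_2T)/2\rfloor$. Take independent $N(0,I_p)$ vectors $z_{is}$ and $\phi_{ik}$. Set

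$$Y_{is}=(1-\theta_k)^{1/2}z_{is}+\theta_k^{1/2}\phi_{ik}\qquad(s\in\mathcal I_k),$$

and set $Y_{is}=z_{is}$ at all other times. Then $\Sigma_s=I_p$, and $\Lambda_\ell\le2T^{(1-\ell/q)/2}$ for $\ell\le q$. In particular $\Lambda_q\le2$, and Lemma 1(ii) gives the bound on $\chi_t$ stated above.

The variables $\eta_k=2^{-k/2}\sum_{s\in\mathcal I_k}\xi_s$ are independent and have bounded variances. Given the $\phi_{ik}$, each of the $2d$ centered factors of $\xi_s$ has mean $\theta_k$ times the same factor formed from the $\phi_{ik}$. Since $\theta_k^{2d}=2^{-k/2}$, the conditional mean of $\eta_k$ has the law of $\zeta/2$.

Let $x_T=c(\log\log T)^{q/2}$ with $c$ small. By (8), $\operatorname{pr}(\eta_k>x_T)\ge(\log T)^{-1/2}$. With probability tending to one, some $k\le k_T$ therefore has $\eta_k>x_T$. Let $k^*$ be the last such index.

The event $\{k^*=k\}$ is independent of $S_{2^{k-1}}$. Chebyshev's inequality then gives $2^{-k^*/2}S_{2^{k^*-1}}\ge-x_T/2$ with probability tending to one. On these events, $S_t/t^{1/2}\ge x_T/2$ at $t=2^{k^*}\le T^{1/2}$.

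By (S1), the last two terms of (4) tend to zero in probability, uniformly in $t\le T^{1/2}$. Hence $\operatorname{pr}(\max_tF_t\ge cx_T)\to1$. Since $x_T\gg(\log\log T)^{1/2}$, (9) gives $\mathcal K_1\to1$. ∎

### A.5 Proof of Proposition 1

Let $K$ be the array belonging to $\hat D_t$ for $d=1$. It satisfies $K_{ijkl}=K_{klij}$, $\sum|K_{ijkl}|=4$ and $n^{-2}\le\|K\|^2\le Cn^{-2}$. The estimator of SZ is

$$\hat\sigma^2_{nt,0}=\frac4{n^2w(t)^2}\sum_{s_1,h_1\le t<s_2,h_2}\ \sum_{a,b,a',b'\in\{1,2\}}(-1)^{a+b+a'+b'}U^2(s_a,s_b,h_{a'},h_{b'}),$$

where $U(s,s',h,h')=\sum K_{ijkl}(Y_{is}^{\mathrm T}Y_{ks'})(Y_{jh}^{\mathrm T}Y_{lh'})$.

For $i\ne k$ and $i'\ne k'$, with $\delta$ denoting the Kronecker symbol,

$$E(Y_{is}^{\mathrm T}Y_{ks'}\,Y_{i's}^{\mathrm T}Y_{k's'})=p(\delta_{ii'}\delta_{kk'}+\delta_{ss'}\delta_{ik'}\delta_{ki'}).$$

Putting $(s,s')=(s_a,s_b)$ and summing with signs $(-1)^{a+b}$ leaves $2p\,\delta_{ik'}\delta_{ki'}$. If $s_1\ne h_1$ and $s_2\ne h_2$, the two inner products in $U$ are independent. The inner sum then has expectation

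$$4p^2\sum K_{ijkl}K_{klij}=4p^2\|K\|^2.$$

At most $Tw(t)$ quadruples remain. Each contributes at least $-Cp^2$, because $\|Y_{is}^{\mathrm T}Y_{ks'}\|_4^2\le Cp$ implies $EU^2\le Cp^2$. Since $w(t)\asymp T^2$ and $T/w(t)\le1/2$,

$$E(\hat\sigma^2_{nt,0})\ge p^2n^{-2}(cn^{-2}-C/T).$$

Lemma 1 gives $\operatorname{var}(\hat D_t)\le Cp^2/(n^2T)$, which proves the first claim.

The estimator is a polynomial of degree eight whose $L^2$ norm is at least its mean. If $T/n^2\to\infty$, (S5) shows that $|\hat\sigma^2_{nt,0}|/\operatorname{var}(\hat D_t)\to\infty$ in probability. The second claim follows. ∎

### A.6 Proof of Theorem 3

Assume $\Delta_u\le c$. Divide every $Q_t(\epsilon)$ by the common value of $\|K^\epsilon\|$, which leaves $R$ unchanged.

Let $\bar\epsilon=N^{-1}\sum_J\epsilon_J$. For uniform $\epsilon\in\mathcal G$, we have $E\bar\epsilon^2=1/N$. Conditioning on $\epsilon\ne\epsilon^0$ at most doubles probabilities, so $\operatorname{pr}(|\bar\epsilon^b|>1/2)\le8/N$ for $b\ge1$. Also $|\bar\epsilon^b|\le1-2/N$. Hence

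$$E(1-|\bar\epsilon^b|)^{-1}\le6\qquad(b\ge1).\tag{10}$$

*Step 1: the Gaussian counterpart.* Under $H_0$, the variable $H_t(J)$ has mean zero given all the $X_i$ except any one with $i\in J$. The processes $H(J)$ are therefore uncorrelated, and they have a common covariance. Consequently

$$\operatorname{cov}\{Q_t(\epsilon),Q_{t'}(\epsilon')\}=\overline{\epsilon\epsilon'}\,\operatorname{cov}\{Q_t(\epsilon^0),Q_{t'}(\epsilon^0)\}.\tag{11}$$

Let $M_b^\circ$ and $R^\circ$ be computed from the Gaussian counterpart $Q^\circ$.

By (11), $Q^\circ(\epsilon)=\bar\epsilon Q^\circ(\epsilon^0)+(1-\bar\epsilon^2)^{1/2}Q'$, where $Q'$ is an independent copy of $Q^\circ(\epsilon^0)$. Condition on $Q^\circ(\epsilon^0)$ and on the signs. Then (S3), Lemma 1(iii) and (10) give

$$\operatorname{pr}(|M_b^\circ-M_0^\circ|\le3\delta)\le C\delta(\log T)^{1/2}\qquad(b\ge1).\tag{12}$$

By (11), the law of $Q^\circ$ is unchanged when all its sign arguments are multiplied by one element of $\mathcal G$. Multiplying $(\epsilon^0,\dots,\epsilon^B)$ by an independent uniform element produces a uniform ordered sample without replacement. So $(M_0^\circ,\dots,M_B^\circ)$ is exchangeable. It has no ties by (12). Thus $R^\circ$ is uniform on $\{0,\dots,B\}$.

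*Step 2: smoothing.* For an array $y=(y_{bt})$, let $M_b=\max_ty_{bt}$ and $\tilde M_b=m_\delta(y_{b\cdot})$. Let $R$ be the corresponding count, and put $R_\delta=\#\{b\ge1:|M_b-M_0|\le3\delta\}$. Define

$$R^-=\sum_{b\ge1}\varphi\Big(\frac{\tilde M_b-\tilde M_0}\delta-1\Big),\qquad R^+=\sum_{b\ge1}\varphi\Big(\frac{\tilde M_b-\tilde M_0}\delta+2\Big).$$

By (6), $R-R_\delta\le R^-\le R\le R^+\le R+R_\delta$.

Fix $\eta\in(0,1]$ and an integer $k$, and let $j=\lceil\eta(B+1)\rceil$. Put

$$g^-=\varphi\{(R^--k)/j\},\qquad g^+=\varphi\{1+(R^+-k-1)/j\}.$$

Then $g^-\le1(R>k)\le g^+$. On the event $\{R_\delta<j\}$,

$$1\{R>k+2(j-1)\}\le g^-,\qquad g^+\le1\{R>k-2(j-1)\}.$$

The chain rule and (6) give

$$L(g^\pm)\le C\delta^{-2}\{B^2/j^2+(B/j)\log T\}\le C(\eta\delta)^{-2}\log T.$$

*Step 3: comparison.* Apply Lemma 2 to $g^\pm$ conditionally on the signs, and then average over the signs. By (12) and Markov's inequality, $\operatorname{pr}(R_\delta^\circ\ge j)\le C\delta(\log T)^{1/2}/\eta$. Since $R^\circ$ is uniform and $j-1<\eta(B+1)$, we obtain

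$$|\operatorname{pr}(R>k)-\operatorname{pr}(R^\circ>k)|\le C\Big\{\eta+\frac{\delta(\log T)^{1/2}}\eta+\frac{\Delta_u^{1/2}}{\eta^2\delta^2\log T}\Big\}.$$

Take $\eta=\Delta_u^{1/14}$, $\delta=\eta^2(\log T)^{-1/2}$ and $k=\lfloor\alpha(B+1)\rfloor-1$. This proves the first bound.

*Step 4: no trimming.* Let $\eta^2$ now be the bound in Lemma 4, which applies to every $K^\epsilon$. We may assume $\eta\le1$. Put $j=\lceil\eta(B+1)\rceil$ again.

By Lemma 4 and Markov's inequality, the following holds outside an event of probability $\eta^2+\eta$: the maxima over $\mathcal T_1$ and $\mathcal T_{u_T}$ agree for $b=0$, and they disagree for at most $j-1$ other values of $b$. The two counts $R$ then differ by less than $\eta(B+1)$. Applying the first bound at $u=u_T$, the size error at $u=1$ is at most $C(\eta+\Delta_{u_T}^{1/14})$. ∎

### A.7 Proof of Theorem 4

*Part (a).* Write $X_{is}X_{is}^{\mathrm T}=\Sigma_s+W_{is}$. By multilinearity,

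$$H_t(J)=D_t+\sum_{j=1}^{2d}\ \sum_{J'\subset J,\,|J'|=j}H_{tj}(J'),$$

where $H_{tj}(J')$ has arguments $W_i$ for $i\in J'$ and $(\Sigma_s)$ in the other places. These terms are centered polynomials of degree $2j$. They do not depend on $J$, and they are uncorrelated for distinct $J'$.

For symmetric matrices $A,A'$ and for $i\ne l$, Wick's formula gives

$$\big|E\{\langle W_{is},A\rangle\langle W_{is'},A'\rangle\}\big|=2|\operatorname{tr}(AC_{ss'}A'C_{s's})|\le2\|A\|\|A'\|\rho_{ss'}^2,$$

$$\big|E\{\langle W_{is},W_{lh}\rangle\langle W_{is'},W_{lh'}\rangle\}\big|\le4\rho_{ss'}^2\rho_{hh'}^2.$$

Let $\kappa_{sh}=\|\Sigma_s-\Sigma_h\|$ and $\bar\rho=\max(\rho_{ss'},\rho_{sh'},\rho_{hs'},\rho_{hh'})$. For each ordering, the $d$ factors in $\mathcal B_t$ are independent. Minkowski's inequality over the orderings, followed by Hölder's inequality, gives

$$EH_{tj}^2\le\frac C{w(t)^2}\sum_{s,s'\le t<h,h'}(\kappa_{sh}\kappa_{s'h'})^{2d-j}\bar\rho^{\,2j}\le CD_t^{2-j/d}\Big\{\frac1{w(t)^2}\sum\bar\rho^{\,q}\Big\}^{j/(2d)}.$$

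The expression in braces is at most $C\Lambda/\omega_t^2$. Hence $\omega_t\|H_{tj}\|_2\le C\mathcal S^{1-j/(2d)}$ for $t\in\mathcal T_u$.

The coefficient of $H_{tj}(J')$ in $N^{-1}\sum_J\epsilon_JH_t(J)$ has modulus at most $\binom{2d}j/\binom mj$. The part of $Q_t(\epsilon)$ of order $j$ thus has $L^2$ norm at most $Cn^{-j/2}\mathcal S^{1-j/(2d)}$.

Let $\mathcal E(\epsilon)=\max_{t\in\mathcal T_u}|Q_t(\epsilon)-\bar\epsilon\,\omega_tD_t|$. By (S1), uniformly in $\epsilon$,

$$E\mathcal E(\epsilon)\le C\mathcal S\sum_{j=1}^{2d}\Big\{\frac{(\log T)^2}{n\mathcal S^{1/d}}\Big\}^{j/2}=o(\mathcal S).$$

The event $M(\epsilon^b)\ge M(\epsilon^0)$ forces $\mathcal E(\epsilon^0)+\mathcal E(\epsilon^b)\ge(1-|\bar\epsilon^b|)\mathcal S$. Markov's inequality and (10) then give $ER=o(B)$. Failure to reject requires $R\ge\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$, and this has probability $o(1)$.

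*Part (b).* Let only the first coordinate of $Y_{is}$ be nonzero, and put $\theta=\tau^{-1/r}$. Take independent variables $z_{is}\sim N(0,1)$ and $\phi_i\sim N(0,1-y)$. Let the first coordinate equal $(1-\theta)^{1/2}z_{is}+\theta^{1/2}\phi_i$ for $s\le\tau$, and $z_{is}$ for $s>\tau$.

The null model has $y=0$, and the alternative has $y=bn^{-1/2}\le1/2$. Both have $\nu=1$ and $\Lambda_r\le1+\tau\theta^r=2$. The squared size of the change is $\theta^2y^2=b^2/(n\tau^{2/r})$.

Only the law of $(\phi_1,\dots,\phi_n)$ differs between the two models. Their Kullback–Leibler divergence is therefore at most $n\{-y-\log(1-y)\}/2\le b^2/2$. Pinsker's inequality completes the proof. ∎

## References

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13, 425–441.

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

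Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chen, J., Leong, Y. C., Honey, C. J., Yong, C. H., Norman, K. A. and Hasson, U. (2017). Shared memories reveal shared structure in neural activity across individuals. *Nat. Neurosci.* 20, 115–125.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* 50, 27–52.

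Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. *TEST* 27, 811–825.

Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47, 1663–1687.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40, 908–940.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

Santo, S. and Zhong, P.-S. (2020). Homogeneity tests of covariance and change-points identification for high-dimensional functional data. arXiv:2005.01895.

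Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109, 1117–1132.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

Zhong, P.-S., Li, R. and Santo, S. (2019). Homogeneity tests of covariance matrices with high-dimensional longitudinal data. *Biometrika* 106, 619–634.
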